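# A Sharp Worst-Case Sample Size Threshold for Relative Margin Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative margin machine (RMM) is a support vector machine (SVM) whose training outputs are confined to an interval $[-B,B]$. This article determines the worst-case cost of that constraint. The data lie on the unit sphere of a Hilbert space and are separated without noise by margin $\gamma$, so the SVM learns from $O(\gamma^{-2})$ examples. The RMM may use the best uniformly continuous kernel and the best regularization parameter, both fixed before the distribution is chosen. For fixed $B>1$ and $\gamma\to0$, its sample size has a sharp threshold at
$$n=\exp\left(\Big(\frac{\pi}{2}+o(1)\Big)\frac{\tau(B)}{\gamma}\right).$$
Here $\tau(B)$ is the least exponential type of an odd entire function that stays in $[1,B]$ on $[1,\infty)$, and it lies between $1/B$ and $4/B$ when $B\ge2$. With a smaller exponent, the worst-case classification error stays bounded away from zero. With a larger exponent, it vanishes. For every $B\ge1$, the worst-case error is nearly one half or more when $B\gamma\ln n$ is small. In addition, the exact exponential rate at which absolute margin must be traded for a fixed relative margin is derived for arbitrary feature maps.

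**Keywords:** Support Vector Machines, Relative Margin, Kernel Methods, Lower Bounds, Entire Functions.

## 1. Introduction

A large margin classifier asks that the signed outputs $y_ih(\mathbf x_i)$ on the training examples be at least one, and places no limit on how large they become. Shivaswamy and Jebara (2010) argued that margin should be measured against the spread of these outputs. Their relative margin machine (RMM) adds the constraints $|h(\mathbf x_i)|\le B$ to the support vector machine (SVM). When the margin constraints are met, the ratio of margin to spread is then at least $1/B$. They gave Rademacher bounds for the method and reported gains with polynomial and radial basis function kernels. On some problems, the test error kept falling as $B$ approached one.

This raises the question of how far the spread can be reduced. Suppose unit norm inputs are linearly separable with margin $\gamma$. The linear separator fits within $B=1/\gamma$, and the hard-margin SVM has expected error $O(1/(\gamma^2n))$ on $n$ examples (see Hanneke and Kontorovich, 2026, for a sharp high probability version). A nonlinear kernel can flatten the outputs far from the boundary. One might therefore hope that a well designed kernel, together with a sharper analysis, would give a comparable guarantee with a constant $B$.

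This article shows that no such guarantee exists and finds the one that does. Let $R(n,\gamma,B)$ be the worst-case expected error of the RMM over noise-free margin-$\gamma$ distributions on the Hilbert sphere. The kernel is the best uniformly continuous one, and it is chosen along with the regularization parameter before the distribution. The main result, Theorem 14, identifies a constant $s_B=\pi\tau(B)/2$ for each fixed $B>1$ such that, for all small $\gamma$ and all $n\ge2$,
$$R\ge c\,\min\{1,\,e^{s/\gamma}/n\}\quad\text{if }0<s<s_B,\qquad R\le c'\,e^{s/\gamma}\,\frac{\ln^2n}{n}\quad\text{if }s>s_B .$$
The positive constants $c,c'$ depend only on $s$ and $B$. The lower bound concerns the classification error of the actual RMM solution, including the regime where it fits the training data perfectly.

Two further results complete the picture. Theorem 11 shows that $R\ge1/2-\epsilon$ whenever $B\gamma\ln n\le c_\epsilon$. With a matching upper bound, it shows that a kernel can improve the worst-case relative margin from $\gamma$ to order $\gamma\ln n$ and no further, for $n$ between $\gamma^{-3}$ and exponential size. Theorem 6 needs no continuity assumption. For fixed $B>1$, it shows that the best feature map giving all margin-$\gamma$ halfspaces a relative margin of $1/B$ has absolute margin $\exp(-(\pi/4+o(1))\tau(B)/\gamma)$.

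The closest earlier work is that of Daniely et al. (2014). For sample sizes $\exp(o(\gamma^{-2/7}))$, they showed that kernel methods which approximately minimize a convex surrogate risk have agnostic approximation ratio $\Omega(1/(\gamma\operatorname{polylog}n))$. Their distributions require label noise, since the SVM succeeds without it. Two of their ideas are reused here: averaging a kernel over rotations, and placing unequal masses on the two sides of the boundary. The kernel used for the upper bounds was applied to halfspaces by Shalev-Shwartz et al. (2011), who obtained agnostic sample sizes of the form $\exp(O(\gamma^{-1}\log\gamma^{-1}))$ at fixed accuracy. Dagan and Feldman (2020) proved noise-free lower bounds, exponential in a power of $1/\gamma$ below $2/5$, for non-adaptive statistical query algorithms. The RMM does not belong to that class. None of these works determines the constant in an exponent.

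Another contact point is communication complexity. Up to the bias term, the norm in Theorem 6 is an approximate factorization norm (Linial and Shraibman, 2009) of a partial sign matrix. Exponential lower bounds on such norms are usually derived from polynomial approximation (Razborov, 2003; Sherstov, 2011), so the new content of Theorem 6 is its constant. The extremal problem defining $\tau(B)$ was solved by Eremenko and Yuditskii (2007). A large norm does not by itself imply a wrong sign, and most of the work below goes into showing that misclassification begins at precisely the exponent the norm suggests.

The article is organized as follows. Section 2 explains where $\tau(B)$ comes from. Section 3 determines the exchange rate between absolute and relative margin. Section 4 proves and discusses the risk bounds, and Section 5 concludes. Standard results and one duality argument appear in the Appendix.

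**Notation.** Boldface letters denote vectors, and $\mathbb S$ is the unit sphere of $\ell_2$. For a real number, $z_+=\max(z,0)$ and $z_-=(-z)_+$; for the entries of a sequence, these are written $\mu_k^+$ and $\mu_k^-$. The norm $\|F\|_\infty$ is the supremum on the real line, and $h_{\rm odd}(t)=(h(t)-h(-t))/2$. A sequence is *rapidly decreasing* if it decays faster than every power of its index. The letter $c$ denotes positive constants that may change between occurrences.

## 2. Motivation

This section gives an informal account of the threshold and then defines the constant that governs it.

### 2.1 Intuitive motivation in one dimension

Let $\mathbf w$ be the separating direction and let $t=\mathbf w^\top\mathbf x$. To attain relative margin $1/B$, an output $f(t)$ must climb from $-1$ to $1$ between $t=-\gamma$ and $t=\gamma$, and then remain in $[1,B]$. If $\mathbf w$ is unknown, the cost of representing $f(t)=\sum_jf_jt^j$ with a kernel is essentially $\sum_j|f_j|$. This sum is governed by the size of $f$ on the complex unit disk.

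The map $t=\tanh(\gamma u)$ identifies that disk with the strip $|\operatorname{Im}u|<\pi/(4\gamma)$. A function of $u$ with frequencies up to $\tau$ can grow by a factor $e^{\pi\tau/(4\gamma)}$ across the strip. Since sample sizes scale with the squared norm, one expects a threshold at $n=e^{\pi\tau/(2\gamma)}$, where $\tau$ is the smallest frequency that permits the required shape.

### 2.2 The least frequency compatible with a given spread

**Definition 1** *For $B>1$, a function $F$ is* admissible *if it is odd, entire, of exponential type, real on the real line, and satisfies $1\le F(u)\le B$ for all $u\ge1$. The infimum of the exponential types of admissible functions is denoted $\tau(B)$.*

**Lemma 2** *For every $B>1$, $1/B\le\tau(B)<\infty$. For $B\ge2$, there is an admissible $F$ of type at most $4/B$ with $\|F\|_\infty\le B$.*

**Proof** Let $F$ be admissible with type $\tau<1$. Bernstein's inequality (A1) gives $|F|\le\tau\|F\|_\infty$ on $[-1,1]$. Hence $\|F\|_\infty\le B$, and so $1\le F(1)\le\tau B$.

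The function $S(u)=\int_0^u2(1-\cos v)v^{-2}\,dv$ is odd, has type one, and increases to $\pi$. Therefore $F(u)=BS(\tau u)/\pi$ is admissible as soon as $S(\tau)\ge\pi/B$, which holds for large $\tau$. For $B\ge2$ and $\tau=4/B$, it holds because $S(\tau)\ge\tau-\tau^3/36\ge32/(9B)$. ■

Rescaling $F$ by $2/(B+1)$ turns Definition 1 into uniform approximation of the sign function with error $(B-1)/(B+1)$. Eremenko and Yuditskii (2007) express the extremal function through a conformal map. Their Theorem 2 implies $\tau(B)\sim\ln(1/(B-1))$ as $B\downarrow1$. These facts are not needed in the proofs.

## 3. The exchange rate between absolute and relative margin

This section first constructs classifiers with small spread. It then builds a certificate showing that their norm cannot be substantially reduced.

### 3.1 A kernel that limits the spread

For $0<r<1$, consider the normalized kernel
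$$K_r(\mathbf x,\mathbf x')=\frac{1-r^2}{1-r^2\,\mathbf x^\top\mathbf x'} .$$

**Lemma 3** *Let $F$ be admissible with type at most $\tau$. For each $\mathbf w\in\mathbb S$, the reproducing kernel Hilbert space of $K_r$ contains a function $g$ such that $1\le\operatorname{sign}(\mathbf w^\top\mathbf x)\,g(\mathbf x)\le B$ whenever $|\mathbf w^\top\mathbf x|\ge\gamma$, and*
$$\|g\|^2\le L^2:=\frac{\|F\|_\infty^2}{1-r^2}\exp\left(\frac{\pi\tau}{2r\gamma}\right).$$

**Proof** Let $f(t)=F\big(\operatorname{artanh}(rt)/(r\gamma)\big)=\sum_jf_jt^j$ and $g(\mathbf x)=f(\mathbf w^\top\mathbf x)$. The bounds on $g$ hold because $f$ is odd and $\operatorname{artanh}(rt)\ge r\gamma$ for $t\in[\gamma,1]$.

For complex $|t|<1/r$, the imaginary part of $\operatorname{artanh}(rt)$ is smaller than $\pi/4$ in absolute value. By (A1), $|f(t)|\le\|F\|_\infty e^{\pi\tau/(4r\gamma)}$ there. Parseval's identity bounds $\sum_jf_j^2r^{-2j}$ by the square of this quantity. Finally, $K_r$ has the feature map $(\sqrt{1-r^2}\,r^j\mathbf x^{\otimes j})_{j\ge0}$, so $\|g\|^2\le\sum_jf_j^2r^{-2j}/(1-r^2)$. ■

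### 3.2 A certificate of infeasibility

The following dual form of Definition 1 is proved in Appendix B.

**Lemma 4** *Let $B>1$ and $0<\tau_1<\tau(B)$. There are an arithmetic progression $1<u_1<u_2<\cdots$ and a rapidly decreasing real sequence $(\mu_k)$ such that*
$$\sum_k\mu_k\sin(\omega u_k)=0\quad\text{for }|\omega|\le\tau_1,\qquad\sum_k(\mu_k^+-B\mu_k^-)=2 .$$

Call an index $k$ *lower* if $\mu_k>0$ and *upper* otherwise. Each index carries one of the two constraints, with slack
$$\xi_k(z)=(1-z)_+\ \text{ for lower }k,\qquad\xi_k(z)=(z-B)_+\ \text{ for upper }k.$$

**Lemma 5** *Let $B>1$ and $0<s<\pi\tau(B)/2$. There are sequences as in Lemma 4 and a constant $A$, all independent of $\gamma$, with the following property. Put $t_k=\tanh(\gamma u_k)$ and $M=\max\{k:\gamma u_k\le A\}$. For all sufficiently small $\gamma$, every odd real power series $f$ with $\sum_j|f_j|\le e^{s/(2\gamma)}$ satisfies*
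$$\sum_{k\le M}|\mu_k|\,\xi_k(f(t_k))\ge1. \tag{1}$$
*Moreover, $M=O(1/\gamma)$ and $(1+c)\gamma\le t_k\le\tanh A$ for $k\le M$.*

**Proof** Choose $\tau_1\in(2s/\pi,\tau(B))$ and apply Lemma 4. Choose $a>0$ with $s/2+a\pi^2/16<\pi\tau_1/4$, and then $A>0$ with $aA^2>s/2$. The last assertions are immediate from $u_1>1$.

Let $Y=\pi/(4\gamma)$ and $W(u)=f(\tanh\gamma u)\,e^{-a\gamma u^2}$. This function is analytic in $|\operatorname{Im}u|<Y$ and continuous on the closed strip. There it is bounded by $e^{s/(2\gamma)+a\gamma Y^2}e^{-a\gamma(\operatorname{Re}u)^2}$. Shifting the contour of its Fourier transform gives
$$|\widehat W(\omega)|\le\sqrt{\frac{\pi}{a\gamma}}\;e^{s/(2\gamma)+a\gamma Y^2-Y|\omega|}.$$
Since $W$ is odd, Fourier inversion expresses it as an integral of the functions $\sin(\omega u)$. By Lemma 4, the frequencies $|\omega|\le\tau_1$ contribute nothing to $\sum_k\mu_kW(u_k)$. Hence
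$$\Big|\sum_k\mu_kW(u_k)\Big|\le\frac{\|\mu\|_1}{2\pi}\int_{|\omega|>\tau_1}|\widehat W|\le c\exp\left(\frac{s/2+a\pi^2/16-\pi\tau_1/4}{\gamma}\right)\to0 .$$
The terms with $k>M$ total at most $\|\mu\|_1e^{(s/2-aA^2)/\gamma}$ in absolute value, which also tends to zero.

For every $z$, $|\mu_k|\xi_k(z)\ge\mu_k^+-B\mu_k^--\mu_kz$. Multiply this by $e^{-a\gamma u_k^2}\le1$ and sum. The left side of (1) is then at least
$$\sum_{k\le M}e^{-a\gamma u_k^2}(\mu_k^+-B\mu_k^-)-\sum_{k\le M}\mu_kW(u_k),$$
which tends to $2$ uniformly in $f$. ■

### 3.3 Arbitrary feature maps

Let $\phi$ be any map from $\mathbb S$ into the unit ball of a Hilbert space. Suppose that for each $\mathbf w\in\mathbb S$ there are $\mathbf v_{\mathbf w}$ and $b_{\mathbf w}$ with $\|\mathbf v_{\mathbf w}\|\le\Lambda$ and
$$1\le\operatorname{sign}(\mathbf w^\top\mathbf x)\big(\langle\mathbf v_{\mathbf w},\phi(\mathbf x)\rangle+b_{\mathbf w}\big)\le B\qquad\text{whenever }|\mathbf w^\top\mathbf x|\ge\gamma .$$
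These classifiers have relative margin at least $1/B$ and absolute margin at least $1/\Lambda$. Let $\Lambda(\gamma,B)$ be the infimum of the achievable $\Lambda$ over all $\phi$.

**Theorem 6** *For every fixed $B>1$, $\ \lim_{\gamma\to0}\gamma\ln\Lambda(\gamma,B)=\pi\tau(B)/4$.*

**Proof** The upper bound follows from Lemma 3 by letting $\tau\downarrow\tau(B)$ and $r\uparrow1$.

For the lower bound, suppose that $\Lambda=e^{s/(2\gamma)}$ is achievable for arbitrarily small $\gamma$, where $0<s<\pi\tau(B)/2$. Let $d=\lceil\gamma^{-4}\rceil$ and draw $\mathbf w$ uniformly from $\{\pm1\}^d/\sqrt d$. Obtain $\mathbf x$ by flipping each coordinate of $\mathbf w$ independently with probability $(1-t)/2$. Expanding in the characters of the cube gives
$$H(t):=\mathbf E\big[\langle\mathbf v_{\mathbf w},\phi(\mathbf x)\rangle+b_{\mathbf w}\big]=\mathbf E[b_{\mathbf w}]+\sum_{I\subseteq\{1,\dots,d\}}t^{|I|}\langle\hat{\mathbf v}(I),\hat\phi(I)\rangle .$$
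By Cauchy–Schwarz and Parseval, the coefficients of $H_{\rm odd}$ have absolute sum at most $\Lambda$.

Taking $\mathbf x=\mathbf w$ shows $|b_{\mathbf w}|\le B+\Lambda$, so all outputs are bounded by $B+2\Lambda$. At $t=t_k$, Hoeffding's inequality gives $\Pr[\mathbf w^\top\mathbf x<\gamma]\le e^{-cd\gamma^2}\le e^{-c/\gamma^2}$, and the symmetric bound holds at $t=-t_k$. Thus $H_{\rm odd}(t_k)$ lies within $o(1)$ of $[1,B]$, uniformly over $k\le M$. This contradicts (1). ■

## 4. Risk bounds

This section turns from the representation of halfspaces to the errors made by the learning algorithm.

### 4.1 Definitions and upper bounds

Given a kernel $K$ with space $\mathcal H_K$, a parameter $C\in(0,\infty)$ and a bound $B\ge1$, the RMM returns $h=f+b$ solving
$$\min_{f\in\mathcal H_K,\ b\in\mathbb R}\ \frac12\|f\|^2+C\sum_{i=1}^n\big(1-y_ih(\mathbf x_i)\big)_+\quad\text{s.t. }\ |h(\mathbf x_i)|\le B\quad\forall\,1\le i\le n. \tag{2}$$
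This is the kernel form of formulation (11) in Shivaswamy and Jebara (2010). If the bias is not unique, any measurable rule may select it. All bounds below hold for every such rule.

**Definition 7** *Let $\mathcal P_\gamma$ be the set of distributions on $\mathbb S\times\{\pm1\}$ for which some $\mathbf w\in\mathbb S$ satisfies $y\,\mathbf w^\top\mathbf x\ge\gamma$ almost surely. For the solution $h$ of (2) on $n$ independent examples, put*
$$\varrho(K,C)=\sup_{\mathcal D\in\mathcal P_\gamma}\mathbf E\,\Pr_{\mathcal D}[\,y\,h(\mathbf x)\le0\,],\qquad R(n,\gamma,B)=\inf_{K,\,C}\varrho(K,C).$$
*The infimum is over $C\in(0,\infty)$ and positive semi-definite kernels that are uniformly continuous on $\mathbb S\times\mathbb S$.*

The kernel and $C$ may depend on $n$, $\gamma$ and $B$. Polynomial and Gaussian kernels are included, even after a bounded linear transformation of the inputs. Every uniformly continuous kernel on $\mathbb S$ is bounded.

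**Theorem 8** *Let $n\ge2$ and $0<\gamma<1$.*

*i) For $B>1$ and $s>\pi\tau(B)/2$, $\ R(n,\gamma,B)\le c\,e^{s/\gamma}\ln^2(n)/n$, where $c$ depends only on $s$ and $B$.*

*ii) For $B\ge2$, $\ R(n,\gamma,B)\le c\,B^2e^{7/(B\gamma)}\ln^2(n)/n$, where $c$ is an absolute constant.*

**Proof** Use the kernel $K_r$ with $C=L^2$, where $L$ is given by Lemma 3. The function in that lemma is feasible for (2) and has objective at most $L^2/2$. The solution therefore has $\|f\|\le L$, $|b|\le B+L$, and $y_ih(\mathbf x_i)\ge1/2$ for all $i$. Append a constant feature and apply the margin bound (A5) with confidence parameter $1/n$. The expected error is at most $c(L^2+B^2)\ln^2(n)/n$.

For i), choose $F$ and $r$ so that $\pi\tau/(2r)\le s$. For ii), use the function from Lemma 2 and $r=0.9$. ■

### 4.2 From arbitrary kernels to a one-dimensional model

A *design* is a probability vector $(q_t)$ on finitely many levels $t$ with $\gamma\le|t|<1$. Level $t$ has label $y_t=\operatorname{sign}t$. The counts $(n_t)$ are obtained from $n$ independent draws.

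Given $a_j\ge0$ with $\sum_{j\ge1}a_j=1$, let $\mathcal F$ be the Hilbert space of series $f(t)=\sum_{j\ge1}f_jt^j$ with norm $\|f\|^2=\sum_jf_j^2/a_j$. Here $f_j=0$ whenever $a_j=0$. Cauchy–Schwarz gives $\sum_j|f_j|\le\|f\|$. Put $\sigma_t^2=1-\sum_ja_jt^{2j}\in[1-t^2,1]$. The *model* minimizes, over $h=f+b$ with $f\in\mathcal F$,
$$\mathcal J(h)=\frac12\|f\|^2+\sum_tn_t\,\ell_t(y_th(t)),\qquad\ell_t(z)=\min_{|v|\le B}\left\{\frac{(z-v)^2}{2\sigma_t^2}+C(1-v)_+\right\}. \tag{3}$$
One degenerate model is also allowed. In it, all $a_j$ are zero and $h$ is a constant in $[-B,B]$ that minimizes the hinge loss.

**Lemma 9** *For every uniformly continuous $K$ and every $C$, there is a model, with a rescaled value of $C$, such that for every design*
$$\varrho(K,C)\ge\mathbf E\ \min_{h}\ \sum_tq_t\,\mathbf 1[\,y_th(t)<0\,].$$
*The minimum is over all solutions of the model.*

**Proof** For $d\ge3$, let $\mathbf U$ be a uniformly random rotation of the first $d$ coordinates. For unit vectors in $\mathbb R^d$, the mean of $K(\mathbf U\mathbf x,\mathbf U\mathbf x')$ is a function $\bar K_d(\mathbf x^\top\mathbf x')$. The functions $\bar K_d$ are uniformly bounded and equicontinuous, so a subsequence converges uniformly to some $\kappa$. This limit is positive semi-definite on every sphere. By (A3), $\kappa(u)=\sum_{j\ge0}a_ju^j$ with $a_j\ge0$.

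By (A4) and a union bound, every finite set of unit vectors has rotated copies on which the Gram matrix of $K$ is arbitrarily close to that of $\kappa$. The coefficient $a_0$ is absorbed by the free bias, and scaling the kernel is equivalent to scaling $C$. Thus it may be assumed that $a_0=0$, and that either $\kappa(1)=1$ or $\kappa=0$.

Draw $t$ from the design and $\nu$ uniformly from $\{1,\dots,V\}$. Using orthonormal vectors $\mathbf e_0,\dots,\mathbf e_V$, set
$$\mathbf x=t\,\mathbf e_0+\sqrt{1-t^2}\,\mathbf e_\nu,\qquad y=y_t .$$
This distribution and all its rotations belong to $\mathcal P_\gamma$. With probability at least $1-n^2/V$, the training examples have distinct values of $\nu$. If $\kappa(1)=1$, their Gram matrix under $\kappa$ is then $\kappa(t_it_j)+\sigma_{t_i}^2\mathbf 1[i=j]$.

Each example thus has a private feature of length $\sigma_{t_i}$. Minimizing (2) over the weights of these features gives exactly (3). A test point with an unused $\nu$ receives the output $h(t)$, and such points form a fraction at least $1-n/V$ of each level. If $\kappa=0$, the degenerate model results instead.

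It remains to pass from $\kappa$ to $K$. On the finite support, take the columns of the square root of the Gram matrix as features. Problem (2) becomes a finite-dimensional convex program whose coefficients depend continuously on that matrix. Its solutions are uniformly bounded and zero is strictly feasible. Hence, as the Gram matrices converge, every limit point of solutions is a solution for $\kappa$. Strictly wrong signs persist under small perturbations, and there are only finitely many possible samples. The claimed bound therefore holds up to the factor $(1-n^2/V)(1-n/V)$. Let $V\to\infty$. ■

The private features act as a ridge term, an effect familiar for kernels in high dimension (El Karoui, 2010; Liang and Rakhlin, 2020). They allow the RMM to satisfy its constraints on the training examples without changing its test outputs.

The following properties of the loss will be used. It is convex and continuously differentiable, it vanishes on $[1,B]$, and $\ell_t=\ell_{-t}$. Direct minimization gives $\ell_t'(z)=(z-B)_+/\sigma_t^2$ for $z\ge1$, and
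$$-\ell_t'(z)=\max\Big\{\min\big\{C,\,(1-z)/\sigma_t^2\big\},\ (-B-z)/\sigma_t^2\Big\}\qquad\text{for }z\le1. \tag{4}$$
Write $\lambda=\min(C,1)$. Then
$$\ell_t(z)\ge\tfrac12(|z|-B)_+^2,\qquad\ell_t(-1)\le2\lambda/\sigma_t^2, \tag{5}$$
$$\frac{\lambda}{B+2}\operatorname{dist}(z,[1,B])\le|\ell_t'(z)|\le\frac{\operatorname{dist}(z,[1,B])}{\sigma_t^2}. \tag{6}$$
The second inequality in (5) follows by trying $v=\pm1$. For the first inequality in (6) at $z<1$, use the first entry of the maximum in (4) when $1-z\le B+2$, and the second entry otherwise.

### 4.3 Errors next to the boundary

If the output is nearly equal at $\gamma$ and $-\gamma$, the more frequent label wins at both levels. The next lemma uses correctly labeled points farther away to force this.

Let $\gamma<1/2$ and let $D\ge1$ be an integer. Define auxiliary levels $\zeta_k>0$ by
$$\zeta_k^2=\gamma^2\cos^2\frac{(2k-1)\pi}{8D}+\frac14\sin^2\frac{(2k-1)\pi}{8D},\qquad1\le k\le2D.$$
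They satisfy $\gamma<\zeta_k<1/2$ and $k/(8D)\le\zeta_k\le\gamma+k/D$.

**Lemma 10** *Suppose a sample consists of $n_+$ examples at $\gamma$, $n_-$ examples at $-\gamma$, and $n_0$ examples at the levels $\pm\zeta_k$. Suppose that each of $\pm\zeta_k$ has at least $m/k^2$ examples, where $m>0$, and that $n_-+n_0\le e^D$. Put $Q=\sqrt{3(n_-+n_0)/m}+3B$.*

*Let $h=f+b$ solve the model. Let $P(t)=t\tilde P(t^2)$ consist of the odd terms of $f$ of degree below $2D$, and let $\Delta=|h(\gamma)-h(-\gamma)|$. Then:*

*i) $\|f\|^2\le6\lambda(n_-+n_0)$ and $\sum_kk^{-2}P(\zeta_k)^2\le Q^2$.*

*ii) $|\tilde P|\le40DQ$ on $[\gamma^2,1/4]$, and $\Delta\le2|P(\gamma)|+2^{2-D}\le80DQ\gamma+2^{2-D}$.*

*iii) If $\Delta<1$ and $n_+(1-\Delta)^2>n_-+3n_0$, then $h(-\gamma)>0$.*

**Proof** In the degenerate model $f=0$, and a positive majority forces $b\ge1$. All claims hold in that case, so assume the model is not degenerate.

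i) By (5), the constant function $1$ has objective at most $3\lambda(n_-+n_0)$. This bounds $\|f\|^2$. By (5) and convexity, it also gives
$$\sum_k\frac m{k^2}\big(|h_{\rm odd}(\zeta_k)|-B\big)_+^2\le3(n_-+n_0).$$
On $[-1/2,1/2]$,
$$|h_{\rm odd}-P|\le2^{-2D-1}\|f\|\le2^{-2D-1}\sqrt6\,e^{D/2}\le2^{1-D}\le1. \tag{7}$$
Minkowski's inequality and $(B+1)\pi/\sqrt6\le3B$ complete the proof of i).

ii) By i), $|\tilde P(\zeta_k^2)|\le Qk/\zeta_k\le8DQ$. The function $\tilde P(\gamma^2\cos^2(\varphi/2)+\frac14\sin^2(\varphi/2))$ is a trigonometric polynomial in $\varphi$ of degree below $D$. It is bounded by $8DQ$ on a grid of spacing $\pi/(2D)$. By (A1), its supremum is at most $8DQ/(1-\pi/4)\le40DQ$. The bounds on $\Delta$ follow from (7).

iii) Suppose $z:=-h(-\gamma)\ge0$. Then $h(\gamma)\le\Delta-z$, so $1-h(\gamma)\ge(1-\Delta)(1+z)$. Let $\alpha=-\ell_\gamma'(0)\ge\lambda$. By (4) and convexity,
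$$-\ell_\gamma'(h(\gamma))\ge(1-\Delta)\alpha,\qquad-\ell_\gamma'(z)\le\alpha .$$
Differentiate $\mathcal J((1-\eta)h+\eta)$ at $\eta=0$. The norm contributes $-\|f\|^2\le0$. By convexity and (5), each auxiliary example contributes at most $\ell_t(y_t)\le3\lambda$. The derivative is therefore at most
$$-\alpha(1+z)\big(n_+(1-\Delta)^2-n_-\big)+3\lambda n_0<0,$$
which contradicts optimality. ■

**Theorem 11** *For every $\epsilon\in(0,1/2)$ there is $c_\epsilon>0$ such that, for all $B\ge1$, $n\ge2$ and $\gamma\in(0,1)$,*
$$B\gamma\ln n\le c_\epsilon\quad\Longrightarrow\quad R(n,\gamma,B)\ge\tfrac12-\epsilon .$$

**Proof** Let $\delta=\epsilon/4$ and $D=\lceil\ln n\rceil$. Give mass $\delta/(4k^2)$ to each of $\pm\zeta_k$ and mass $1/2-3\delta$ to $-\gamma$. Give the remaining mass, which is at least $1/2+2\delta$, to $\gamma$.

Suppose first that $n$ exceeds a large constant $n_\epsilon$. By (A6), with probability at least $1-\delta$, every count is within a factor $1\pm\delta/2$ of its mean. Then $n_+-n_--3n_0\ge\delta n$, and Lemma 10 applies with $m=\delta n/8$ and $Q\le\sqrt{24/\delta}+3B$. Part ii) gives $\Delta<\delta/2$ when $c_\epsilon$ is small and $n_\epsilon$ is large. By part iii), every solution misclassifies $-\gamma$. Lemma 9 gives
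$$R\ge(1-\delta)(1/2-3\delta)\ge1/2-\epsilon .$$

For $n\le n_\epsilon$, use the uniform distribution on $\lfloor\gamma^{-2}\rfloor$ orthonormal vectors with independent random labels. Every labeling has margin at least $\gamma$. Averaged over the labels, any learner has error at least $\frac12(1-n/\lfloor\gamma^{-2}\rfloor)$. This suffices once $c_\epsilon$ is small, because $\gamma\le c_\epsilon/\ln2$. ■

### 4.4 Kernels with few inexpensive monomials

Reaching the exact exponent requires a distribution adapted to the kernel. Fix $B>1$ and $0<s<\pi\tau(B)/2$. In this subsection and the next, consider a sequence of problems with $\gamma\to0$, in which $n$, $K$ and $C$ may all vary. Let $(a_j)$ and $\lambda$ come from Lemma 9, write $\varrho=\varrho(K,C)$, and put
$$n'=\min\{n,e^{s/\gamma}\},\qquad N=\lambda n',\qquad\beta_j=Na_j\gamma^{2j}.$$
Assume that $n'\ge e^{c/\gamma}$ for some $c>0$ and that every $\beta_j$ converges in $[0,\infty]$. Define
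$$J=\{j\text{ odd}:\beta_j\to\infty\}.$$
The monomial $(t/\gamma)^j$ has squared norm $N/\beta_j$. Thus $J$ lists the odd monomials whose cost is negligible compared with $N$.

**Lemma 12** *If $J$ is finite, then $\liminf\varrho n/n'>0$.*

**Proof** Otherwise, pass to a subsequence on which $\theta:=\max\{\gamma,\sqrt{\varrho n/n'}\}\to0$. Let $D=\lceil s/\gamma\rceil$. Choose the design with mean count $\theta n'$ at $-\gamma$ and $\theta n'/(4k^2)$ at each of $\pm\zeta_k$. Place the remaining mass at $\gamma$.

By (A6), with probability tending to one, all counts are within a factor of two of their means. On this event, Lemma 10 applies with $m=\theta n'/8$, and
$$n_-+n_0\le4\theta n',\qquad Q\le\sqrt{96}+3B,\qquad\|f\|^2\le24\theta N.$$

It will be shown that $\Delta\to0$ uniformly on this event. Take any sequence of such samples and solutions, and set $p(u)=P(\gamma u)=\gamma u\tilde P(\gamma^2u^2)$. For bounded complex $u$, the point $\gamma^2u^2$ lies within $O(\gamma^2)$ of the left endpoint of $[\gamma^2,1/4]$. Lemma 10 ii) and (A2) therefore give
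$$|p(u)|\le40DQ\gamma|u|\,(1+O(\gamma))^D=O(1).$$
By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly to an odd entire function $F$.

For odd $j\notin J$, the coefficient of $u^j$ satisfies $f_j^2\gamma^{2j}\le24\theta\beta_j\to0$. Hence $F$ is a polynomial. Along a further subsequence, each $\zeta_k/\gamma$ converges to a finite limit $v_k\ge k/(8s)$. Lemma 10 i) and Fatou's lemma give $\sum_kk^{-2}F(v_k)^2<\infty$. A nonzero odd polynomial grows at least linearly, so $F=0$. Thus $P(\gamma)\to0$ and $\Delta\to0$.

Since $n_+\ge(1-4\theta)n$, Lemma 10 iii) now shows that every solution misclassifies $-\gamma$. Lemma 9 gives $\theta^2\ge\varrho n/n'\ge(1-o(1))\theta$, which is impossible. ■

### 4.5 Kernels with many inexpensive monomials

When $J$ is infinite, the kernel can fit any fixed number of levels near the boundary. The certificate (1) must then be satisfied by a violation farther out. The following proof makes that violation large enough to reverse a sign. It first solves an auxiliary problem with one-sided penalties, and then chooses a design that reproduces its gradient.

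**Lemma 13** *If $J$ is infinite, then $\liminf\varrho n/n'>0$.*

**Proof** Use $u_k,\mu_k,t_k,M,A$ from Lemma 5, and let $\sigma^2=1-\tanh^2A$. Throughout, $\gamma$ is sufficiently small. Since $N\ge\beta_j\gamma^{-2j}$ for all $j$, and $J$ is infinite, $N$ grows faster than every power of $1/\gamma$.

*Step 1: an inexpensive polynomial.* Choose $k_0\ge1$ with $\sum_{k>k_0}|\mu_k|\le1/6$, and choose $u_{k_0}<u''<u'<u_{k_0+1}$. There is a polynomial $g$, with all exponents in $J$, such that
$$g(u_k)=1\ \text{ for }k\le k_0,\qquad g\le0\ \text{ on }[u',\infty). \tag{8}$$
To see this, fix $k_0$ exponents in $J$. The corresponding monomials interpolate arbitrary values at $u_1,\dots,u_{k_0}$, because a generalized Vandermonde matrix with distinct positive nodes is nonsingular. For large $j\in J$, let $g_j$ interpolate the values $1+(u_k/u'')^j$. The coefficients of $g_j$ remain bounded as $j$ grows. Hence $g(u)=g_j(u)-(u/u'')^j$ satisfies (8) for large enough $j$.

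*Step 2: forcing a negative value.* Define
$$p_k=\frac{k^{-2\deg g-2}}{8(B+2)},\qquad G=\sum_kp_k\Big(1+\max_{[0,u_k]}|g|\Big)^2,\qquad H=\sum_k\frac{\mu_k^2}{p_k}.$$
Both $G$ and $H$ are finite, and $\sum_kp_k\le1/(4(B+2))$. Fix $\epsilon\in(0,1)$ with $4\epsilon G\le1$ and $2\epsilon GH\le1/16$.

Call $k$ *light* if it is a lower index and $k>k_0$. Set $w_k=\epsilon p_k$ for light $k$ and $w_k=p_k$ otherwise. On the odd subspace of $\mathcal F$, consider
$$\Phi(f)=\frac{\|f\|^2}{2N}+\sum_{k\le M}w_k\,\xi_k(f(t_k))^2 .$$
Evaluate $\Phi$ at $f(t)=g(t/\gamma)$. The norm term tends to zero by the definition of $J$. The terms with $k\le k_0$ tend to zero because $t_k/\gamma\to u_k$. The upper terms with $k>k_0$ vanish because $t_k/\gamma\ge u'$. The light terms total at most $\epsilon G$. Thus the minimizer $f^\circ$ satisfies $\Phi(f^\circ)\le2\epsilon G$.

In particular, $\|f^\circ\|^2\le N\le e^{s/\gamma}$, so (1) applies to $f^\circ$. By Cauchy–Schwarz, the indices that are not light contribute at most $\sqrt{2\epsilon GH}\le1/4$ to (1). The light indices satisfy $\sum p_k\xi_k(f^\circ(t_k))^2\le2G$. Choose a constant $k_1$ with $2G\sum_{k>k_1}\mu_k^2/p_k\le1/16$. Then the light indices beyond $k_1$ also contribute at most $1/4$.

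The remaining light indices contribute at least $1/2$, while their weights $|\mu_k|$ total at most $1/6$. Hence some light $l\le k_1$ has $\xi_l(f^\circ(t_l))\ge3$, that is,
$$f^\circ(t_l)\le-2 .$$

*Step 3: moving that value to $-1$.* Let $\Psi$ be $\Phi$ with the $l$th term removed. Evaluation at $t_k$ is represented on the odd subspace by $\kappa_k(t)=\sum_{j\text{ odd}}a_jt_k^jt^j$. Optimality of $f^\circ$ gives
$$\nabla\Psi(f^\circ)=\alpha^\circ\kappa_l,\qquad\alpha^\circ=2w_l\,\xi_l(f^\circ(t_l))\ge6w_l .$$
Let $f^*$ minimize $\Psi$ subject to $f(t_l)=-1$. Then $\nabla\Psi(f^*)=\alpha\kappa_l$ for a multiplier $\alpha$. Monotonicity of the gradient gives $(\alpha-\alpha^\circ)(f^*(t_l)-f^\circ(t_l))\ge0$, so $\alpha\ge\alpha^\circ$. Comparing $f^*$ with $f^\circ/|f^\circ(t_l)|$ and using convexity yields
$$\alpha\ge6w_l,\qquad\Psi(f^*)\le\max\{\Psi(f^\circ),\Psi(0)\}\le\tfrac12 . \tag{9}$$

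Write $z_k=f^*(t_k)$ and $\mathcal A=\{k\le M:k\ne l,\ \xi_k(z_k)>0\}$. The set $\mathcal A$ contains an upper index. Otherwise, the equation $\nabla\Psi(f^*)=\alpha\kappa_l$ would express $f^*$ as a nonnegative combination of the $\kappa_k$. These are nonnegative for $t>0$, contradicting $f^*(t_l)=-1$. So $f^*$ exceeds $B$ at some $t_k$. By continuity, $f^*(t_0)=1$ for some $t_0\in[t_1,t_M]$.

*Step 4: the design.* Assign the following mean counts to each of $\pm t_k$:
$$m_k=\frac{Nw_k\,\xi_k(z_k)}{|\ell_{t_k}'(z_k)|}\quad(k\in\mathcal A),\qquad m_l=\sigma^2w_ln' .$$
For $k\in\mathcal A$, $\xi_k(z_k)=\operatorname{dist}(z_k,[1,B])$. By (6), and directly for $k=l$,
$$\sigma^2Nw_k\le m_k\le(B+2)n'w_k\qquad\forall k\in\mathcal A\cup\{l\}. \tag{10}$$
These mean counts total at most $n'/2$. Divide the remaining mass equally between $\pm t_0$, which gives each a mean count $m_0\ge n/4$.

Let $\bar{\mathcal J}$ be (3) with every count replaced by its mean. For odd $f$,
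$$\bar{\mathcal J}(f)=N\tilde\Psi(f)+2m_l\,\ell_{t_l}(f(t_l)),\qquad\tilde\Psi(f):=\frac{\|f\|^2}{2N}+\frac2N\sum_{k\in\mathcal A\cup\{0\}}m_k\,\ell_{t_k}(f(t_k)).$$
The counts were chosen so that $\nabla\tilde\Psi(f^*)=\nabla\Psi(f^*)=\alpha\kappa_l$. Convexity gives $\ell_{t_k}(z_k)\le|\ell_{t_k}'(z_k)|\,\xi_k(z_k)$ for $k\in\mathcal A$, so $\tilde\Psi(f^*)\le2\Psi(f^*)\le1$. By (5),
$$\bar{\mathcal J}(f^*)\le N\big(\tilde\Psi(f^*)+4w_l\big). \tag{11}$$

Now let $h=f+b$ satisfy $h(t_l)\ge0\ge h(-t_l)$. The objective $\bar{\mathcal J}$ is convex and invariant under $h(t)\mapsto-h(-t)$. Since $h_{\rm odd}(t_l)\ge0$, the tangent inequality for $\tilde\Psi$ and (9) give
$$\bar{\mathcal J}(h)\ge\bar{\mathcal J}(h_{\rm odd})\ge N\big(\tilde\Psi(f^*)+\alpha\,(h_{\rm odd}(t_l)+1)\big)\ge N\big(\tilde\Psi(f^*)+6w_l\big). \tag{12}$$
Because $w_l\le1/4$, (11) and (12) imply
$$\bar{\mathcal J}(h)\ge(1+w_l)\,\bar{\mathcal J}(f^*)>0,\qquad\text{where }w_l\ge\epsilon p_{k_1}.$$

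*Step 5: sampling.* There are $O(1/\gamma)$ levels. By (10), every mean count grows faster than any power of $1/\gamma$. By (A6), with probability tending to one, all counts are within a factor $1\pm\gamma$ of their means. On this event,
$$(1-\gamma)\bar{\mathcal J}\le\mathcal J\le(1+\gamma)\bar{\mathcal J}$$
everywhere. Since $\epsilon p_{k_1}$ is a positive constant, no $h$ with $h(t_l)\ge0\ge h(-t_l)$ can minimize $\mathcal J$. Every solution is therefore strictly wrong at $t_l$ or at $-t_l$. Lemma 9 gives
$$\varrho\ge(1-o(1))\,\frac{m_l}{n}\ge(1-o(1))\,\sigma^2\epsilon p_{k_1}\frac{n'}{n}.\qquad■$$

### 4.6 The threshold

The preceding results combine into the following overall bounds.

**Theorem 14** *Fix $B>1$ and let $s_B=\pi\tau(B)/2$.*

*i) For every $0<s<s_B$, there are $c,\gamma_0>0$ such that, for all $\gamma<\gamma_0$ and $n\ge2$,*
$$R(n,\gamma,B)\ge c\,\min\{1,\ e^{s/\gamma}/n\}.$$

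*ii) For every $s>s_B$, there is $c'$ such that, for all $\gamma\in(0,1)$ and $n\ge2$,*
$$R(n,\gamma,B)\le c'\,e^{s/\gamma}\,\frac{\ln^2n}{n}.$$

*In particular, let $n=\lceil e^{s/\gamma}\rceil$ and $\gamma\to0$. Then $R$ stays bounded away from zero if $0<s<s_B$, and tends to zero if $s>s_B$.*

**Proof** Part ii) is Theorem 8 i).

If part i) fails, there is a sequence of problems with $\gamma\to0$ and $\varrho n/n'\to0$. Then $\varrho\to0$, so Theorem 11 forces $\ln n\ge c/\gamma$ eventually. A diagonal subsequence makes every $\beta_j$ converge in $[0,\infty]$. The assumptions of Section 4.4 now hold. The set $J$ is either finite or infinite, and Lemma 12 or Lemma 13 gives a contradiction.

For the last claim with $s>s_B$, apply ii) with an exponent strictly between $s_B$ and $s$. ■

### 4.7 Discussion of the bounds

Table 1 compares the regimes on the same family $\mathcal P_\gamma$.

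| Method | Regime | Worst-case expected error |
|---|---|---|
| Linear hard-margin SVM | any $n$ | $O(1/(\gamma^2n))$ |
| RMM, $B\ge1$ | $B\gamma\ln n\le c_\epsilon$ | at least $1/2-\epsilon$ |
| RMM, fixed $B>1$ | $n=\lceil e^{s/\gamma}\rceil$, $0<s<s_B$, $\gamma\to0$ | bounded away from zero |
| RMM, fixed $B>1$ | $n=\lceil e^{s/\gamma}\rceil$, $s>s_B$, $\gamma\to0$ | tends to zero |

Table 1: Noise-free learning at margin $\gamma$. The RMM uses the best uniformly continuous kernel and the best $C$.

The bounds can also be read as a limit on $B$ at a given sample size. For $\gamma^{-3}\le n\le e^{15/\gamma}$, Theorem 8 ii) with $B=30/(\gamma\ln n)$ gives error $O(n^{-1/10})$. By Theorem 11, any $B$ between $1$ and $c_\epsilon/(\gamma\ln n)$ gives worst-case error at least $1/2-\epsilon$. In this range, a kernel can thus reduce the spread of the linear separator by a factor of order $\ln n$ and no more.

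For kernels of the form $\sum_ja_j(\mathbf x^\top\mathbf x')^j$, Lemma 9 needs no rotation, and dimension $O(n^2/\epsilon)$ suffices for Theorem 11. For $n>n_\epsilon$, the design in that theorem is the same for all such kernels, all $C$, and all spread bounds in $[1,B]$. The failure occurs on a single event. Selecting among these choices by validation therefore cannot prevent it.

Several restrictions should be kept in mind. The results are worst-case statements, and the dimension of the hard distributions grows with $n$ and, for general kernels, depends on $K$ and $C$. They do not contradict the empirical gains of the RMM, since a validation procedure that may choose a large $B$ can fall back on the SVM. The risk lower bounds assume uniform continuity, whereas Theorem 6 does not. The constant $c$ in Theorem 14 is not made explicit. The variant of the RMM with slack variables on the spread constraints is not covered.

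## 5. Conclusions

This article determined the worst-case price of a fixed relative margin. On noise-free halfspaces with margin $\gamma$, and with the best uniformly continuous kernel, the spread constraint raises the sample size from $O(\gamma^{-2})$ to $\exp((\pi/2+o(1))\tau(B)/\gamma)$. Below this threshold, no refinement of the generalization analysis can give a vanishing worst-case error, because the algorithm itself misclassifies. Above it, an infinite polynomial kernel succeeds. The same extremal problem gives the exact exponential rate at which any feature map must give up absolute margin to gain relative margin.

Natural next questions are the limiting value of the error below the threshold, the smallest dimension in which the threshold appears, and its counterpart for relaxed spread constraints.

## Appendix A. Standard results

**(A1)** If an entire function $F$ has exponential type at most $\tau$ and is bounded on $\mathbb R$, then $|F(z)|\le\|F\|_\infty e^{\tau|\operatorname{Im}z|}$ and $\|F'\|_\infty\le\tau\|F\|_\infty$ (Boas, 1954). This includes trigonometric polynomials of degree at most $\tau$.

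**(A2)** If a polynomial $p$ of degree at most $D$ satisfies $|p|\le1$ on $[-1,1]$, then $|p(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^D$ for all complex $z$. This is Bernstein's growth estimate.

**(A3)** If $\kappa$ is continuous on $[-1,1]$ and $\kappa(\mathbf x^\top\mathbf x')$ is positive semi-definite on spheres of every dimension, then $\kappa(u)=\sum_{j\ge0}a_ju^j$ with $a_j\ge0$ and $\sum_ja_j<\infty$ (Schoenberg, 1942).

**(A4)** Let $\Theta_d$ be uniformly bounded functions on $SO(d)$ with a common modulus of continuity in the Frobenius metric. Under Haar measure, $\Theta_d-\mathbf E\Theta_d\to0$ in probability as $d\to\infty$ (Gromov and Milman, 1983).

**(A5)** Suppose the inputs have norm at most $\rho$ in a Hilbert space, and $n\ge2$. With probability at least $1-\delta$, every linear classifier of norm at most $L$ whose signed training outputs are all at least one has error at most $c(\rho^2L^2\ln^2n+\ln(1/\delta))/n$, where $c$ is an absolute constant (Bartlett and Shawe-Taylor, 1999).

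**(A6)** If $T$ multinomial counts each have mean at least $m$, then all lie within a factor $1\pm\eta$ of their means with probability at least $1-T/(\eta^2m)$. This follows from Chebyshev's inequality and a union bound.

## Appendix B. Proof of Lemma 4

Fix $\tau_2\in(\tau_1,\tau(B))$ and a spacing $0<\eta<\pi/\tau_2$. Let $\mathcal E$ be the space of rapidly decreasing real sequences $(\nu_j)_{j\ge1}$ such that
$$\sum_j\nu_j\sin(\omega j\eta)=0\qquad\text{for }|\omega|\le\tau_1 .$$
Let $\mathcal E_0$ be the subspace on which $\nu_j=0$ whenever $j\eta\le1$. It suffices to find $\eta$ and $\nu\in\mathcal E_0$ with $\sum_j(\nu_j^+-B\nu_j^-)>0$. The $u_k$ are then the multiples of $\eta$ that exceed one, and $\mu$ is a rescaling of $\nu$.

Suppose there is no such pair. Replacing $\nu$ by $-\nu$ shows that the sublinear functional $\sum_j(B\nu_j^+-\nu_j^-)$ is nonnegative on $\mathcal E_0$. By the Hahn–Banach theorem, it dominates a linear functional on $\ell_1(\{j:j\eta>1\})$ that vanishes on $\mathcal E_0$. Thus there are $z_j\in[1,B]$, for $j\eta>1$, with $\sum_jz_j\nu_j=0$ on $\mathcal E_0$.

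As a functional on $\mathcal E$, this sum vanishes on the common kernel of the finitely many coordinates with $j\eta\le1$. It is therefore a linear combination of those coordinates. Hence the remaining $z_j$ can be defined so that
$$\sum_{j\ge1}z_j\nu_j=0\qquad\forall\nu\in\mathcal E. \tag{13}$$

Let $\psi$ be a real even Schwartz function whose Fourier transform equals one on $[-\tau_1,\tau_1]$ and is supported in $[-\tau_2,\tau_2]$. Define
$$F_\eta(u)=\eta\sum_{j\ge1}z_j\big(\psi(u-j\eta)-\psi(u+j\eta)\big).$$
The Paley–Wiener estimate $|\psi(u)|\le c(1+|u|)^{-2}e^{\tau_2|\operatorname{Im}u|}$ shows that $F_\eta$ is entire, of type at most $\tau_2$, and bounded on $\mathbb R$. It is also odd and real on $\mathbb R$.

Since $\eta<\pi/\tau_2$, Poisson summation gives
$$\eta\sum_{j\ge1}\big(\psi(u-j\eta)-\psi(u+j\eta)\big)\sin(\omega j\eta)=\sin(\omega u)\qquad\text{for }|\omega|\le\tau_1 .$$
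For each $l\ge1$, the sequence $\nu_j=\eta(\psi(l\eta-j\eta)-\psi(l\eta+j\eta))-\mathbf 1[j=l]$ therefore lies in $\mathcal E$. By (13), $F_\eta(l\eta)=z_l$. Writing $M_\eta=\|F_\eta\|_\infty$, Bernstein's inequality (A1) now yields
$$1-\eta\tau_2M_\eta\le F_\eta(u)\le B+\eta\tau_2M_\eta\qquad\text{for }u\ge1. \tag{14}$$

The numbers $M_\eta$ remain bounded as $\eta\to0$. Otherwise, by (A1) and Montel's theorem, a subsequence of $F_\eta/M_\eta$ with $M_\eta\to\infty$ would converge locally uniformly. By (14), the limit would vanish on $[1,\infty)$ and hence everywhere. But (14) also shows that $|F_\eta|/M_\eta$ eventually attains the value one on $[-1,1]$, which is a contradiction.

A subsequence of $F_\eta$ therefore converges locally uniformly to an odd entire function of type at most $\tau_2$. By (14), this limit is admissible. That contradicts $\tau_2<\tau(B)$. ■
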